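# A Short Proof of Stability under Marginalization and Conditioning for Chain Mixed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Sadeghi's theorem that chain mixed graphs (CMGs), which include the LWF chain graphs, are stable under marginalization and conditioning. We also verify the algorithms that produce the new graph. A walk is encoded as a word in three letters, and it is $c$-connecting exactly when three two-letter patterns are absent. Substitutions in a walk can then be checked by comparing first and last letters. The published marginalization algorithm turns out to miss one case, which does not arise when its input is a chain graph or an anterial graph. We give a counterexample and add the missing clause. The same lemmas yield the stability of anterial graphs.

**Keywords:** anterial graph, $c$-separation, chain mixed graph, LWF Markov property, marginalization and conditioning.

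## 1. Introduction

A graphical model describes conditional independence by separation in a graph. When some variables are hidden and others are fixed, one would like a graph of the same kind to describe the independencies among the rest. A class of graphs for which this is always possible is called stable under marginalization and conditioning.

Directed acyclic graphs are not stable. This led to latent projections [13], MC graphs [2], ancestral graphs [6] and summary graphs [14]; see also [7]. For chain graphs with the Lauritzen–Wermuth–Frydenberg (LWF) Markov property [1, 4], the problem was solved by Sadeghi [8], who introduced chain mixed graphs and anterial graphs, together with algorithms for both operations. These classes are studied further in [3, 5], and the algorithms are applied to confounder selection in [12]. We know of no proof of their stability other than the one in [8].

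The purpose of this paper is to prove the main result of [8], its Theorem 6, more simply. The original argument follows a walk through the stages of each algorithm and examines how its sections grow, split and change type. We replace most of this analysis by a condition on adjacent letters in a word. The remaining difficulty is that a closed subwalk cannot be contracted to an edge. One lemma about shortest walks deals with it for all the algorithms.

The statement needs one correction. As printed, Theorems 2 and 6 of [8] fail for some CMGs in which the ends of an arc are also joined by a path of lines (Example 1). We add one clause to the marginalization algorithm and prove the theorem for all CMGs. The conditioning algorithm and the stability assertions are unchanged.

Several ingredients come from earlier work.

- Apart from the added clause, the algorithms are Sadeghi's. So is the observation that closed subwalks call for extra rules.
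- The separation criterion is Studený's simplification [10] of the one in [11].
- Checking separation locally along a walk is the idea behind the algorithms of [9, 10, 15]. Our words are a compact form of that idea.
- The detour of Section 3 is standard; see [3, 8].
- Walks were used to study marginalization in [2]. Closest to our method is Zhao's walk algebra [16], in which marginalization contracts pieces of walks to edges. The graphs there may have bidirected loops but have no lines.

Section 2 contains the definitions, and Section 3 the word criterion and two consequences. Section 4 treats marginalization. Section 5 treats conditioning and gives the main theorem. Section 6 covers anterial graphs, and Section 7 compares the argument with the original. Proofs of more than a few lines are in the Appendix. They use no result from the literature.

## 2. Definitions for mixed graphs and independence models

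### 2.1. Graphs and walks

Graphs are finite and have no loops. Their edges are *lines* $i-j$, *arrows* $i\to j$ and *arcs* $i\leftrightarrow j$. Two nodes may be joined by several edges, but identical edges are merged. If $i\to j$, then $i$ is a *parent* of $j$. The ends of an arc are *spouses*. We write $j *\!\!\to i$ for an arrow or arc with an arrowhead at $i$.

Walks may repeat nodes and edges. An occurrence of a node on a walk is a *visit*, and a walk is *closed* if it starts and ends at the same node. We write $i\approx j$ if $i=j$ or a walk of lines joins $i$ and $j$. The classes of $\approx$ are the *components*.

A walk is *anterior* if it consists of lines and of arrows traversed forwards. The set $\operatorname{Ant}(X)$ consists of $X$ and all nodes with an anterior walk to $X$. It is a union of components.

A *chain mixed graph* (CMG) is a graph in which no closed anterior walk contains an arrow. A *chain graph* (CG) is a CMG without arcs. An *anterial graph* (AnG) is a CMG with no arc $k\leftrightarrow i$ such that $k\in\operatorname{Ant}(i)$.

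The *sections* of a walk are its maximal subwalks of lines, possibly single nodes. A section is a *collider* if there is an edge on each side of it and both have an arrowhead at it. A *collider trislide* is a walk $i *\!\!\to\rho\leftarrow\!\!*\, j$, where $\rho$ is a section.

### 2.2. Separation and stability

Given a set $Z$, a section is *open* if it is a collider that meets $Z$ or a non-collider that avoids $Z$. Otherwise it is *blocked*. A walk is *connecting* (in full, $c$-connecting) if all its sections are open, and its ends are then *connected* given $Z$.

The independence model $\mathcal J_c(G)$ consists of the triples $\langle A,B\mid Z\rangle$ of disjoint sets such that no node of $A$ is connected to a node of $B$ given $Z$. For CGs this is the LWF Markov property [10].

A class is *stable under marginalization and conditioning* if the following holds. For each member $G$ with node set $V$, and all disjoint $M,C\subseteq V$, there is a member $H$ with node set $V\setminus(M\cup C)$ such that
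$$\langle A,B\mid D\rangle\in\mathcal J_c(H)\iff\langle A,B\mid C\cup D\rangle\in\mathcal J_c(G)$$
for all disjoint sets $A,B,D$ of nodes of $H$.

## 3. A word criterion for $c$-separation

In this section the graph is arbitrary and the set $Z$ is fixed.

### 3.1. The word of a walk

Travel along a walk $\pi$ and write down, in order,

- $L$ for each arrowhead pointing backwards;
- $R$ for each arrowhead pointing forwards;
- $\bullet$ for each visit to $Z$, other than at the two ends of $\pi$.

The result is the *word* $w(\pi)$. The edges $-$, $\leftarrow$, $\to$, $\leftrightarrow$ thus have the words $\varepsilon$ (empty), $L$, $R$, $LR$. A word is *legal* if it has no two adjacent letters of the form
$$RL,\qquad L\bullet,\qquad \bullet R.$$
Reversing a walk reverses its word and exchanges $L$ and $R$, which preserves legality.

**Lemma 1.** *A walk $\omega$ with both ends outside $Z$ is connecting if and only if $L\,w(\omega)\,R$ is legal.*

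*Proof.* The word of each edge is legal. A section with $n$ visits to $Z$ appears as $p\bullet^n q$ with $p,q\in\{L,R\}$, the two added letters serving the end sections. It is a collider exactly when $(p,q)=(R,L)$. In that case $p\bullet^n q$ is legal exactly when $n>0$. In the other three cases it is legal exactly when $n=0$. ∎

The lemma gives two operations on walks.

*Substitution.* Take two walks, each with at least one edge, that have the same start and the same end. They are *interchangeable* if their words are both empty, or are both legal with the same first letter and the same last letter. Replacing a subwalk of a connecting walk by an interchangeable one leaves it connecting.

*Detour.* Suppose a blocked collider section lies in $\operatorname{Ant}(Z)$. At one of its nodes, insert a shortest anterior walk to $Z$ followed by its reverse. The illegal pair $RL$ becomes $R^{n+1}\bullet L^{n+1}$ for some $n\ge0$, which is legal. So a walk whose only blocked sections are colliders in $\operatorname{Ant}(Z)$ can be made connecting.

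### 3.2. Returns and saturated nodes

A *return* is a closed walk whose word is legal, begins with $L$ and ends with $R$. It behaves like a loop $i\leftrightarrow i$. Our graphs have no loops, and the following edges take their place.

If $j *\!\!\to o$ is an edge, $o\approx i$ and $j\ne i$, then the edge $j *\!\!\to i$ of the same type is its *copy at $i$*. A node is *saturated* if all copies at it are present. To *saturate* a node is to add these copies.

**Lemma 2.** *Suppose $i$ has a parent outside $Z$ or a spouse in $\operatorname{Ant}(Z\cup\{i\})$. Adding a copy at $i$ does not change which pairs of nodes are connected given $Z$.*

**Lemma 3.** *Let $\omega$ be a shortest connecting walk between two distinct nodes. If a subwalk of $\omega$ is a return, then neither its first nor its last arrowhead is at a saturated node.*

## 4. Stability of CMGs under marginalization

In all our algorithms, a step that adds edges is repeated until it adds nothing new, and patterns are matched by walks. In [8], repetition is explicit only for some steps, and trislides are defined as paths. Our convention is the one presupposed by the description of the output in [8, Lemma 6].

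**Algorithm 1.** $\alpha_{CMG}(G;M,\varnothing)$, for a CMG $G$.

1. Saturate (a) every node with a parent in $M$, and (b) every node of $M$ with a spouse in its own component.
2. For each two-edge walk $i,m,j$ with $m\in M$ and $i\neq j$, add the edge given by Table 1, if there is one.
3. Delete $M$.

*Table 1. Contraction at $m\in M$. Each row may also be read backwards.*

| Walk | Word | Edge |
|---|---|---|
| $i\leftarrow m\leftarrow j$ | $LL$ | $i\leftarrow j$ |
| $i\leftarrow m-j$ | $L$ | $i\leftarrow j$ |
| $i\leftrightarrow m-j$ | $LR$ | $i\leftrightarrow j$ |
| $i\leftarrow m\to j$ | $LR$ | $i\leftrightarrow j$ |
| $i\leftarrow m\leftrightarrow j$ | $LLR$ | $i\leftrightarrow j$ |
| $i-m\leftarrow j$ | $L$ | $i\leftarrow j$ |
| $i-m-j$ | $\varepsilon$ | $i-j$ |

For $Z$ disjoint from $M$, the table is a single rule: if the two-edge walk has a legal word, add the edge that is interchangeable with it.

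Clause 1(a) consists of rows 8 and 9 of [8, Table 1]. Clause 1(b) is new, and the next example shows that it cannot be omitted.

**Example 1.** Let $G$ be the CMG consisting of $a\to c-i\to b$ and the two edges $i-m$ and $i\leftrightarrow m$. Take $M=\{m\}$. No arrow leaves $m$, and only $i$ is adjacent to $m$. Without clause 1(b), the output is therefore $a\to c-i\to b$, in which $c$ separates $a$ from $b$. In $G$, however, the walk
$$a\to c-i\leftrightarrow m-i\to b$$
is connecting given $\{c\}$. Its only collider section is $c-i$, and its other sections avoid $c$. With clause 1(b), the algorithm adds $a\to m$ and then $a\to i$.

If no arc of $G$ lies within a component, then no copy of an arc does either, and clause 1(b) never applies. For CGs and AnGs, in particular, Algorithm 1 is the algorithm of [8].

**Proposition 1.** *Every graph obtained in the course of Algorithm 1 is a CMG.*

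**Theorem 1.** *If $A,B,D,M$ are disjoint sets of nodes of a CMG $G$, then*
$$\langle A,B\mid D\rangle\in\mathcal J_c(\alpha_{CMG}(G;M,\varnothing))\iff\langle A,B\mid D\rangle\in\mathcal J_c(G).$$

## 5. Stability of CMGs under marginalization and conditioning

### 5.1. Conditioning

The following is Algorithm 2 of [8] in our terminology.

**Algorithm 2.** $\alpha_{CMG}(G;\varnothing,C)$, for a CMG $G$.

1. Put $S=\operatorname{Ant}(C)$.
2. Saturate every node with a spouse in $S$.
3. For each collider trislide $i *\!\!\to\rho\leftarrow\!\!*\, j$ with $i\ne j$, where $\rho$ lies in $S$ and uses only lines of $G$, add the edge between $i$ and $j$ that has the same arrowheads at $i$ and $j$ as the trislide.
4. Erase all arrowheads at nodes of $S$.
5. Delete $C$.

Let $G_1$ be the graph after step 2, and $H'$ the graph after step 4. A *link* is a walk in $G_1$ that is either a single edge or has the form
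$$i *\!\!\to\rho_1\leftrightarrow\rho_2\leftrightarrow\cdots\leftrightarrow\rho_n\leftarrow\!\!*\, j,$$
where $\rho_1,\dots,\rho_n$ are sections in $S$. If the ends of a link are distinct, its *contraction* is the edge between them that has an arrowhead at an end exactly when the link has one there and that end is outside $S$.

**Lemma 4.** *The edges of $H'$ are exactly the contractions of links with distinct ends.*

**Proposition 2.** *The output of Algorithm 2 is a CMG.*

**Theorem 2.** *If $A,B,C,D$ are disjoint sets of nodes of a CMG $G$, then*
$$\langle A,B\mid D\rangle\in\mathcal J_c(\alpha_{CMG}(G;\varnothing,C))\iff\langle A,B\mid C\cup D\rangle\in\mathcal J_c(G).$$

### 5.2. The two operations together

Let $\alpha_{CMG}(G;M,C)$ be the result of applying Algorithms 1 and 2 in either order. We can now state the main theorem.

**Theorem 3.** *Let $A,B,C,D,M$ be disjoint sets of nodes of a CMG $G$. Then $\alpha_{CMG}(G;M,C)$ is a CMG, and*
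$$\langle A,B\mid D\rangle\in\mathcal J_c(\alpha_{CMG}(G;M,C))\iff\langle A,B\mid C\cup D\rangle\in\mathcal J_c(G).$$

*Proof.* Both algorithms send CMGs to CMGs, by Propositions 1 and 2. Apply Theorems 1 and 2 in the corresponding order. ∎

**Corollary 1.** *The class of CMGs is stable under marginalization and conditioning.*

## 6. Anterial graphs

Steps 3–5 of Algorithm 3 in [8] turn a CMG into an AnG. They can be written as follows.

**Algorithm 3.** The input is a CMG $H$.

1. Saturate every node $i$ with a spouse in $\operatorname{Ant}(i)$.
2. For each collider trislide $j *\!\!\to\rho\leftrightarrow i$ with $j\ne i$ and $\rho\subseteq\operatorname{Ant}(i)$, add the edge $j *\!\!\to i$ of the same type as its first edge.
3. On each arc $k\leftrightarrow i$ with $k\in\operatorname{Ant}(i)$, erase the arrowhead at $k$. An arc may lose both arrowheads.

**Theorem 4.** *The output of Algorithm 3 is an AnG with the same independence model as $H$.*

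Let $\alpha_{AnG}(G;M,C)$ be the output for $H=\alpha_{CMG}(G;M,C)$. Theorems 3 and 4 give the counterpart of [8, Theorem 8].

**Corollary 2.** *The equivalence in Theorem 3 also holds for $\alpha_{AnG}(G;M,C)$. Hence the class of AnGs is stable under marginalization and conditioning.*

## 7. Comparison with the original proof

The argument is simpler than that of [8] in three respects.

First, whether a section is open depends on both of its ends and on all its nodes. Replacing a subwalk therefore leads in [8] to cases about the surrounding sections. Lemma 1 reduces such a replacement to comparing two letters.

Second, rows 8 and 9 of the marginalization table, rows 4 and 5 of the conditioning table, and step 3 of the anterial algorithm are analysed separately in [8]. Here they are one operation, saturation. Lemma 2 shows that it creates no new connection, and Lemma 3 shows that it makes loops unnecessary.

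Third, we take a shortest connecting walk after saturating and contract it in one pass. Walks need not be repaired stage by stage, and links need none of the exceptional end sections of [8, Lemma 6].

Example 1 concerns the point in the proof of [8, Theorem 2] where a closed subwalk through $M$ is assumed to reach its endpoint by an arrow out of $M$. It can also do so by a line.

We have not revisited the separate results of [8] on equality of the graphs produced by successive operations, or on the images of the class of CGs.

## Appendix: proofs

**Proof of Lemma 2.** We first find a return $\gamma$ at $i$.

- If $i$ has a parent $m\notin Z$, take $i\leftarrow m\to i$.
- If $i$ has a spouse $k\in\operatorname{Ant}(Z)$, take $i\leftrightarrow k\leftrightarrow i$, with a detour if $k\notin Z$.
- If $i$ has a spouse $k\in\operatorname{Ant}(i)\setminus\operatorname{Ant}(Z)$, take $i\leftrightarrow k$ followed by an anterior walk to $i$. This walk avoids $Z$.

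Let $e$ be the copy at $i$ of $j *\!\!\to o$. Let $\pi$ be $j *\!\!\to o$ followed by a walk of lines to $i$. If $w(\pi)$ contains no $\bullet$, then $w(\pi)=w(e)$. Otherwise $w(\pi\gamma)=w(e)\bullet^n w(\gamma)$ with $n>0$. So $e$ is interchangeable with $\pi$ or with $\pi\gamma$, and every use of $e$ can be replaced by a walk in the old graph. ∎

**Proof of Lemma 3.** Let $\gamma$ be a return at $i$ on $\omega$. Let $p$ and $q$ be the letters just before and just after $w(\gamma)$ in $L\,w(\omega)\,R$. Legality gives $p\in\{L,\bullet\}$ and $q\in\{R,\bullet\}$. If $pq$ were $LR$ or $\bullet\bullet$, deleting $\gamma$ would leave a shorter connecting walk. Reversing $\omega$ if necessary, we may thus assume that $p=\bullet$ and $q=R$.

The walk $\gamma$ is interchangeable with its reverse, so it suffices to treat its last arrowhead. Suppose this is at a saturated node $i'$. The rest of $\gamma$ consists of lines, so $i'\approx i$.

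Since $p=\bullet$, the section in which $\gamma$ starts is a collider. Hence, before $\gamma$, the walk $\omega$ traverses some edge $j *\!\!\to o$ towards a node $o\approx i$. Take the first such edge on $\omega$. Let $\delta$ be the subwalk that begins with this edge and ends at the last arrowhead of $\gamma$. It has at least two edges.

If $j\ne i'$, then $\delta$ is interchangeable with the copy $j *\!\!\to i'$.

If $j=i'$, the letter before $w(\delta)$ is not $\bullet$, since otherwise $j$ would lie in a collider section entered by an earlier such edge. The letter after $w(\delta)$ is $q=R$. Deleting $\delta$ therefore leaves a legal word.

In both cases $\omega$ can be shortened, a contradiction. ∎

**Proof of Proposition 1.** Each added line or arrow can be replaced by an anterior walk in the preceding graph, and this walk contains an arrow when the edge is an arrow. So the additions neither change $\operatorname{Ant}$ nor create a closed anterior walk containing an arrow. ∎

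**Proof of Theorem 1.** Let $G_1$ be the graph after step 1 and $H$ the output. Put $Z=D$, and fix $a\in A$ and $b\in B$.

**From $H$ to $G$.** Each edge added in step 2 is interchangeable with the walk that generated it. Each edge added in step 1 is covered by Lemma 2. So if $a$ and $b$ are connected in $H$, they are connected in $G$.

**From $G$ to $H$.** Suppose $a$ and $b$ are connected in $G$. Take a shortest connecting walk between them in $G_1$, and cut it at every visit to a node outside $M$. The word of each piece is legal and has no $\bullet$, so it equals $L^sR^t$ for some $s,t\ge0$.

We claim that no piece is closed. A closed piece with $s=t=0$ could be deleted. One with exactly one of $s,t$ positive would contradict Proposition 1. Any other closed piece is a return, and there are two cases.

- It has at least two edges that are not lines. Its word allows at most one arc, so the first or the last of these edges is an arrow. The first can only point backwards and the last only forwards, so the tail of this arrow is an inner node of the piece and lies in $M$. Its head is saturated by clause 1(a).
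- It has exactly one edge that is not a line. This is an arc within a component. The piece contains only one node outside $M$, so some end of the arc lies in $M$. That end is saturated by clause 1(b).

Both cases contradict Lemma 3, which proves the claim.

Now take a piece from $i$ to $j\ne i$, and repeatedly contract its first two edges by step 2. No loop arises, because $i$ occurs only once on the piece. The result is an edge of $H$ interchangeable with the piece. These edges form a connecting walk between $a$ and $b$ in $H$. ∎

**Proof of Lemma 4.** Every edge present after step 3 has the same ends, and the same arrowheads at them, as some link. This follows by induction, since replacing the two outer edges of a trislide in step 3 by such links gives another link. Step 4 then turns the edge into the contraction of its link.

Conversely, take a link from $i$ to $j\neq i$. Suppose that some $\rho_t$ begins at $i$, and choose the last such $t$. There are no loops, so $t\ge2$. Thus $i$ lies in $S$ and has a spouse in $S$, and so is saturated. The edge $o\leftarrow\!\!*\,k$ leaving $\rho_t$ has $o\approx i$ and $k\ne i$. Replace the part of the link up to $k$ by the copy $i\leftarrow\!\!*\,k$. Since $i\in S$, the contraction does not change.

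We may therefore assume that no $\rho_t$ begins at $i$. Then step 3 removes $\rho_1,\rho_2,\dots$ in turn without meeting a loop, and step 4 gives the contraction. ∎

**Proof of Proposition 2.** Copies do not change $\operatorname{Ant}$, so $S=\operatorname{Ant}(C)$ also in $G_1$. Consequently,

$$\text{every edge of }G_1\text{ between }S\text{ and a node }i\notin S\text{ has an arrowhead at }i.\tag{1}$$

By (1) and Lemma 4, the graph $H'$ has the following structure:

- its edges within $S$ are lines;
- its edges between $S$ and the other nodes are arrows out of $S$;
- its lines and arrows outside $S$ are edges of $G_1$.

A closed anterior walk in $H'$ thus lies either within $S$, where there are no arrows, or within $G_1$. The graph $G_1$ is a CMG, by the argument for Proposition 1. ∎

**Proof of Theorem 2.** Put $Z=C\cup D$, and fix $a\in A$ and $b\in B$. Since $S\subseteq\operatorname{Ant}(Z)$, Lemma 2 allows us to replace $G$ by $G_1$.

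In $H'$, each section lies inside or outside $S$, and those inside are non-colliders. A walk in $H'$ is therefore connecting given $Z$ exactly when

$$\text{it avoids }Z\cap S\text{ and its sections outside }S\text{ are open.}\tag{2}$$

Such walks avoid $C$, so they are exactly the connecting walks of the output given $D$. It remains to compare $G_1$ with $H'$, given $Z$.

Let $\omega$ be a walk from $a$ to $b$ in $G_1$ made up of links, none of which is closed at a node outside $S$. Drop the closed links and contract the others. By Lemma 4, this gives a walk $\omega'$ in $H'$. Only visits to $S$ are removed, and by (1) no line outside $S$ is created. Hence

$$\omega\text{ and }\omega'\text{ have the same sections outside }S,\text{ with the same arrowheads at them.}\tag{3}$$

**From $H'$ to $G_1$.** Let $\omega'$ be a connecting walk from $a$ to $b$ in $H'$, and expand its edges into links to obtain $\omega$. The sections of $\omega$ outside $S$ are open by (3). A section inside $S$ is either an inserted collider or consists of visits of $\omega'$, in which case it avoids $Z$ by (2). So every blocked section is a collider in $S\subseteq\operatorname{Ant}(Z)$, and detours make $\omega$ connecting.

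**From $G_1$ to $H'$.** Let $\omega$ be a shortest connecting walk from $a$ to $b$ in $G_1$. Cut it at every visit that does not belong to a collider section in $S$. The pieces are links.

A piece closed at a node $i\notin S$ would, by (1), begin and end with an arc between $i$ and $S$. It would be a return whose first arrowhead is at the saturated node $i$, contrary to Lemma 3. So $\omega'$ is defined.

The visits of $\omega'$ to $S$ come from non-collider sections of $\omega$, and so they avoid $Z$. Together with (3), this gives (2). ∎

This completes the proof of Theorem 3. The remaining proof is needed only for Section 6.

**Proof of Theorem 4.** Let $H_1,H_2,K$ be the graphs after the three steps. The argument for Proposition 1 shows that they are CMGs and that $\operatorname{Ant}$ never changes. Step 3 therefore makes $K$ an AnG.

**Saturation persists in $H_2$.** We show that every node $i$ with a spouse in $\operatorname{Ant}(i)$ in $H_2$ is saturated in $H_2$. If step 2 adds $j\leftrightarrow i$ with $j\in\operatorname{Ant}(i)$, then the section used lies in $\operatorname{Ant}(\{i,j\})=\operatorname{Ant}(i)$, so $i$ already had such a spouse. Hence $i$ is saturated in $H_1$.

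For the copies of later edges, use induction on the order in which they are added. Let $j *\!\!\to o$, with $o\approx i$ and $j\neq i$, come from $j *\!\!\to\rho\leftrightarrow o$. If $\rho$ ends at $i$, the required edge is a copy of the first edge of this trislide, and is present by induction. Otherwise the copy at $i$ of the last edge is present by induction, and step 2 applies to $j *\!\!\to\rho\leftrightarrow i$.

**$H$ and $H_2$ have the same model.** Fix $Z$. Lemma 2 covers step 1. Consider an edge added in step 2. If $\rho\subseteq\operatorname{Ant}(Z)$, it is interchangeable with its trislide, after a detour if necessary. Otherwise it is interchangeable with the first edge of the trislide followed by an anterior walk to $i$, since that anterior walk avoids $Z$.

**From $H_2$ to $K$.** Take a shortest connecting walk $\omega$ between two distinct nodes in $H_2$. Suppose an arrowhead erased in step 3 points at a collider section of $\omega$. Up to reversal, $\omega$ then contains $j *\!\!\to\rho\leftrightarrow i$ with $\rho\subseteq\operatorname{Ant}(i)$. If $j\ne i$, the edge from step 2 shortens $\omega$. If $j=i$, the first edge is an arc because $H_2$ is a CMG. The trislide is then a return whose first arrowhead is at a saturated node, contrary to Lemma 3.

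Thus, in $L\,w(\omega)\,R$, each erased $L$ follows an $L$ and each erased $R$ precedes an $R$. Erasing them only shortens runs of equal letters, so the word stays legal.

**From $K$ to $H_2$.** Take a connecting walk in $K$. Each edge $e$ on it that is not in $H_2$ comes from an arc $k\leftrightarrow i$ with $k\in\operatorname{Ant}(i)$. An anterior walk from $k$ to $i$ in $H_2$ contains an arrow exactly when $e$ is an arrow. If $k\notin\operatorname{Ant}(Z)$, or if $e$ is a line in a collider section, replace $e$ by this anterior walk. The result is still connecting.

At all remaining occurrences, restore the arc. Each restored arrowhead is at a node of $\operatorname{Ant}(Z)$ that lay on a non-collider section. The only sections that can become blocked are therefore colliders in $\operatorname{Ant}(Z)$, and detours give a connecting walk in $H_2$. ∎
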